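\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Cond}{Condition}
\newcommand{\Phug}{\mathsf{P_{hug}}}
\newcommand{\Phop}{\mathsf{P_{hop}}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\Sh}{\mathsf{S}}
\newcommand{\pitil}{\widetilde{\pi}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Normal}{\mathsf{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\md}{\mathsf{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\TV}{\mathsf{TV}}

\begin{document}
\title{Hug and Hop: a spectral gap for $d^{1/4}$ gradient evaluations,\\
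with light tails and no warm start}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Hug and Hop algorithm was designed to match the efficiency of
Hamiltonian Monte Carlo while remaining stable when gradients are large.
We prove a single bound that gives both properties. We consider
$d$-dimensional targets whose contours are those of a smooth,
well-conditioned convex function, and whose tails may be Gaussian or far
lighter. With a suitably randomised number of bounces, Hug and Hop has an
$L^2$ spectral gap of order one and uses order $d^{1/4}$ gradient
evaluations per iteration, both up to logarithmic factors. The bound
covers every square-integrable function and gives geometric convergence,
at a rate of the same order, from every starting point. By comparison,
Hamiltonian Monte Carlo with any fixed tuning needs order $d^{1/2}$
gradient evaluations per relaxation time on some Gaussian targets, up to
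a logarithm, and has no spectral gap on standard light-tailed targets.
We also show that the spectral gap of Hop alone is of order $d^{-1/2}$,
up to a logarithmic factor.
\end{abstract}

\section{Introduction}

A Markov chain Monte Carlo algorithm should be efficient in high
dimension, and there should be no part of the space in which it becomes
stuck. The $L^2$ spectral gap measures both at once. A lower bound on
the gap bounds the asymptotic variance of every ergodic average,
including those for rare events, and a single region in which proposals
are nearly always rejected is enough to make the gap small.

For the standard algorithms the two aims conflict. On well-conditioned
log-concave targets the random-walk Metropolis has a gap of order $1/d$
(Andrieu et al., 2024). The Metropolis-adjusted Langevin algorithm mixes
in about $d^{1/2}$ steps (Wu et al., 2022), and, given more smoothness,
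Hamiltonian Monte Carlo needs only about $d^{1/4}$ gradient evaluations
(Beskos et al., 2013; Chen et al., 2023). These faster rates, however,
assume a stationary or warm start and discard a set of small
probability. They are not bounds on the gap, and Lee et al.\ (2021a)
showed that they cannot be turned into such bounds. When the tails are
lighter than Gaussian both algorithms typically have no gap, whatever
the step size (Roberts and Tweedie, 1996; Livingstone et al., 2019).
The Barker proposal of Livingstone and Zanella (2022) is robust to large
gradients, but its cost in stationarity on product targets is $d^{1/3}$.

Ludkin and Sherlock (2023) proposed \emph{Hug and Hop}, which alternates
a kernel that travels along a contour of the target by repeated
reflections with a kernel that jumps between contours. In their
experiments it competes with Hamiltonian Monte Carlo and recovers from
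starting points at which the latter never moves. Their theory gives an
error bound for Hug, a limiting acceptance rate for Hop on product
targets, and geometric ergodicity of Hop for a family of one-dimensional
targets. Andrieu and Sanz-Serna (2025) later identified the differential
equation that Hug discretises.

We show that Hug and Hop attains the $d^{1/4}$ rate as a true spectral
gap, on a class of targets which need be neither of product form nor
have a Lipschitz gradient. To our knowledge, no Metropolis--Hastings
algorithm was known to have a relaxation time of $o(d^{1/2})$ gradient
evaluations on this class, even if the light-tailed members are removed.
Section~\ref{sec:main} gives the results and explains the argument; the
proofs are in the appendices.

\subsection{Notation}

The target has a density $\pi\propto e^{-U}$ on $\mathbb{R}^d$, with
\[
 U(x)=d\,\varphi\{W(x)/d\}.
\]
The function $W$ fixes the contours and the \emph{profile} $\varphi$
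fixes the tails. We write $g=\nabla W$, $H=\nabla^2W$, $n=g/|g|$ and
$\Pi=I-nn^\top$; at the mode, $n$ is any fixed unit vector. The
Euclidean norm is $|\cdot|$, and $\|\cdot\|$ is an $L^2$ norm, with
matrices measured in the Frobenius norm. The extended target is
$\pitil(x,v)=\pi(x)\Normal(v;0,I)$.

The positive constants $c$ and $C$, and those implied by $\cO$, depend
only on the number $\gamma$ in the conditions below. We write $\Ot(X)$
for a quantity bounded by $C(\log d)^jX$, where $j$ is an absolute
constant; in particular $j$ does not depend on the tuning.

\section{The Hug and Hop kernels and their spectral gap}\label{sec:main}

\subsection{Conditions on the target}

Fix $\gamma\ge1$.

\begin{Cond}[Well-conditioned contours]\label{c1}
$W\in C^4$ has minimum $W(0)=0$, and $I\preceq H(x)\preceq\gamma I$ for
all $x$.
\end{Cond}

\begin{Cond}[Smoothness]\label{c2}
There is a seminorm $|u|_*=\max_i|e_i^\top u|$, built from at most
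$d^\gamma$ vectors with $|e_i|\le1$, such that, at every $x$,
\begin{align*}
 |D^3W[u_1,u_2,u_3]|&\le\gamma|u_1|_*|u_2||u_3|,\\
 |D^4W[u_1,u_2,u_3,u_4]|&\le\gamma|u_1|_*|u_2|_*|u_3||u_4|.
\end{align*}
\end{Cond}

\begin{Cond}[Profile]\label{c3}
$\varphi\in C^1[0,\infty)\cap C^2(0,\infty)$ has $\varphi(0)=0$ and
$\varphi'(1)=1$, and for $w>0$,
\[
 \varphi'(w)>0,\qquad
 0\le\varphi''(w)\le\gamma\varphi'(w)\{\varphi'(w)+1/w\}.
\]
\end{Cond}

The first half of Condition~\ref{c2} is a version of the infinity-norm
condition of Mangoubi and Vishnoi (2018). By the Cauchy--Schwarz
inequality, the whole condition holds if $W$ is a quadratic plus
$\sum_i\psi_i(e_i^\top x)$, where the $\psi_i$ have bounded third and
fourth derivatives and $\sum_ie_ie_i^\top$ has bounded operator norm.
Taking $\varphi(w)=w$ therefore gives well-conditioned Gaussian targets,
smooth well-conditioned product targets and their rotations, and
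logistic regression posteriors with such a design and a well-conditioned
Gaussian prior. Taking $\varphi(w)=(2/a)w^{a/2}$ gives, after rescaling
$x$, the family
\begin{equation}\label{eq:power}
 \pi(x)\propto\exp\{-(x^\top\Sigma^{-1}x)^{a/2}/a\},\qquad a\ge2,
\end{equation}
for any well-conditioned $\Sigma$. Ludkin and Sherlock use a target of
this form to test robustness. Profiles which grow exponentially, or
doubly exponentially, are also allowed.

\subsection{The Hug kernel}

One bounce with step size $s$ is the map $\Psi_s(x,v)=(x_s,v_s)$, where
\begin{equation}\label{eq:bounce}
 y=x+\tfrac s2v,\qquad v_s=v-2\{n(y)^\top v\}n(y),\qquad
 x_s=y+\tfrac s2v_s.
\end{equation}
It does not involve $\varphi$. It preserves Lebesgue measure and $|v|$,
and it is inverted by negating the velocity before and after applying
it. Given a step size $\delta$, the kernel $\Phug$ acts as follows.
\begin{itemize}
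\item[] Draw $B$ from $\{1,\dots,\lceil2/\delta\rceil\}$ with
 $\mathbb{P}(B=j)\propto1/j$, and draw $v\sim\Normal(0,I)$.
\item[] Set $(x',v')=\Psi_\delta^B(x,v)$.
\item[] Move to $x'$ with probability $1\wedge\pi(x')/\pi(x)$.
\end{itemize}
As a kernel on $x$ alone, $\Phug$ is reversible with respect to $\pi$.
Randomising the duration is common practice (e.g.\ Bou-Rabee and
Sanz-Serna, 2017), and Ludkin and Sherlock vary it by up to $20\%$. Our
one substantive change to their algorithm is to give comparable weight
to every time scale between $\delta$ and $1$.

\subsection{The Hop kernel}

Let $\sigma(x)=d^{1/2}\vee|\nabla U(x)|$. The kernel $\Phop$ is the
Metropolis--Hastings kernel with proposal
\begin{equation}\label{eq:hop}
 q_x=\Normal\left(x,\ \frac{\lambda\,\Pi(x)+\lambda^2\,n(x)n(x)^\top}
 {\sigma(x)^2}\right),
\end{equation}
and we denote its acceptance ratio by $r_{hop}(x,y)$. This is Hop with
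ratio parameter $\kappa=1$. The lower limit $d^{1/2}$ on $\sigma$ is the
limit of $1$ used by Ludkin and Sherlock, applied in the coordinates
$d^{1/2}x$, in which a typical gradient has norm of order one.

As is usual when bounding convergence rates, we skip each kernel with
probability $1/2$. One iteration of Hug and Hop is then
\[
 \PP=\tfrac14(I+\Phug)(I+\Phop).
\]

\subsection{Ergodicity and convergence}

We use the tuning
\begin{equation}\label{eq:tuning}
 \lambda=\eps d^{1/2},\qquad\delta=\eps d^{-1/4},\qquad
 \text{where }\eps=(\log d)^{-\beta}.
\end{equation}
An iteration then costs at most $2d^{1/4}(\log d)^\beta+3$ gradient
evaluations, wherever the chain happens to be. Our main result is proved
in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
There is an absolute constant $\beta_0$ with the following property.
Let $\beta\ge\beta_0$, let $d\ge d_0(\gamma,\beta)$, and let $\pi$
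satisfy Conditions~\ref{c1}--\ref{c3}. With the tuning
\eqref{eq:tuning}, every $f\in L^2(\pi)$ satisfies
\[
 \|\PP f-\pi(f)\|\le
 \left\{1-\frac{1}{20(\log d)^{8\beta}}\right\}\|f-\pi(f)\|.
\]
\end{theorem}

Summing the autocorrelations shows that the asymptotic variance of any
$f\in L^2(\pi)$ is at most $40(\log d)^{8\beta}\,\mathsf{Var}_\pi[f]$.
Up to logarithms, one effective sample thus costs $d^{1/4}$ gradient
evaluations, whether $f$ is a coordinate, the log-density or the
indicator of an arbitrarily rare event. The tuning depends neither on
the initial distribution nor on the accuracy sought. The chain is also
geometrically ergodic from every point, as we show in
Appendix~\ref{app:cor}.

\begin{corollary}\label{cor:ge}
Under the assumptions of Theorem~\ref{thm:main}, for all
$x\in\mathbb{R}^d$ and $t\ge1$,
\[
 \TV\{\PP^t(x,\cdot),\pi\}\le
 \exp\left[C\{U(x)+d\log d\}-c\,t/(\log d)^{8\beta}\right].
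\]
\end{corollary}

The next result, proved in Appendix~\ref{app:hop}, shows how much of the
work Hop can do by itself, and limits the damage from tuning Hug badly.

\begin{theorem}\label{thm:hop}
Under the assumptions of Theorem~\ref{thm:main}, the spectral gap of
$\Phop$ lies between $c\lambda/d$ and $C\lambda/d$. Hence, for any step
size and any distribution of $B$, the norm of $\PP$ on functions with
mean zero is at most $1-c\,\eps d^{-1/2}$.
\end{theorem}

\subsection{How the two kernels share the work}

Suppose that the chain rarely leaves a set $A$ of probability $e^{-k}$.
We first show that, from every point $x$ not too near the mode, most Hop
proposals satisfy
\[
 \log r_{hop}(x,y)=\zeta(x)\{W(y)-W(x)\}+o(1)
\]
for a slowly varying function $\zeta$. Whatever the sign of $\zeta(x)$,
either the outward or the inward proposals are accepted, so Hop is never
stuck. It follows that the indicator of $A$ is close to a function $f$
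which is smooth on the scale $d^{-1/4}$ along the contours and on the
scale $1$ across them. This already forces $k\ll d^{1/2}$. It also means
that the variation of $f$ lies along the contours, and we construct a
vector field $b$, tangent to the contours, which detects it.

Hug must now leave $A$. The boundary layer of $A$ has width about
$k^{-1/2}$, so an integration time of $k^{-1/2}$ should be enough.
Outside an event much rarer than $A$, one bounce changes the log-density
by about $\delta^3(dk)^{1/2}$ at most. Over $k^{-1/2}/\delta$ bounces
the total is $\delta^2d^{1/2}$, which does not depend on $k$. Rarer sets
therefore call for shorter paths but not for smaller steps, and this is
why $B$ is spread over all scales. To show that the accepted paths do
leave $A$, we follow the quantity $v^\top b(x)$ along them. This needs
estimates for a single bounce only. We never compare a Hug path with a
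differential equation or with another path.

Several ingredients come from earlier work. The cancellations in the Hop
ratio were found by Ludkin and Sherlock for product targets in
stationarity. That small sets are easier to leave is the basis of
conductance profiles (Lov\'asz and Kannan, 1999), and our use of
overlapping proposals follows the approach in Andrieu et al.\ (2024).
Test functions linear in the velocity, built by solving an elliptic
equation, come from the theory of hypocoercivity and of lifts (Cao et
al., 2023; Eberle and L\"orler, 2024). Our bound for one bounce is a
conditional form of the identity of Creutz (1988). The conditional law
that it uses is the restricted Gaussian distribution of Lee et al.\
(2021b), which Chen et al.\ (2026) also combine with bounces.

\subsection{Parallels with Hamiltonian Monte Carlo}

The exponent $1/4$ in Theorem~\ref{thm:main} is the one obtained for
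Hamiltonian Monte Carlo from a warm start by Chen et al.\ (2023). For
the spectral gap the two algorithms differ. Lee et al.\ (2021a) show
that, for any step size and any fixed number of leapfrog steps, there is
a well-conditioned Gaussian target on which the relaxation time costs at
least a constant times $(d/\log d)^{1/2}$ gradient evaluations. Such
targets satisfy our conditions. Their bound does not address a number of
steps randomised over many scales. On \eqref{eq:power} with $a>2$,
Hamiltonian Monte Carlo is not geometrically ergodic (Livingstone et
al., 2019).

Recent work has weakened the warm-start assumption in other ways, by
constructing a warm start with a second algorithm (Zhang et al., 2026)
or by proving mixing uniformly from a set of high probability
(Oberd\"orster, 2026). If only a single approximate sample is wanted and
the gradient is globally Lipschitz, there are now algorithms whose
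number of gradient queries is smaller than any power of $d$ (OpenAI,
2026; Guo et al., 2026). These results do not concern the spectral gap
of a $\pi$-invariant chain, and we do not improve on them for that task.
Indeed, the burn-in implied by Corollary~\ref{cor:ge} is at least linear
in $d$. We have not optimised $\beta_0$ or the dependence on $\gamma$,
and we do not prove that the exponent $1/4$ is the best possible.

\appendix

\section{Notation and elementary results}

Throughout the appendices $d$ is large, and $\beta$ is large enough that
each of the finitely many terms $\Ot(\eps)$ below is $o(1)$. All
estimates are uniform over targets satisfying
Conditions~\ref{c1}--\ref{c3}. We write
$Q_{hop}(A)=\int_A\Phop(x,A^c)\,\md\pi$, and define $Q_{hug}(A)$ in the
same way. Cheeger's inequality (Lawler and Sokal, 1988) states that a
reversible kernel with $Q(A)\ge\Phi\pi(A)$ whenever $\pi(A)\le1/2$ has a
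spectral gap of at least $\Phi^2/2$.

\subsection{Shells}

Set $G=|g|$, $w=W/d$, $p=\varphi'(w)$ and $\tau=wp$, so that
$\nabla U=pg$. Condition~\ref{c1} gives $2W\le G^2\le2\gamma W$. With
$K=128\gamma$, define the shells
\[
 M_j=\{x:1/(jK)\le\tau(x)\le jK\},\qquad j=1,\dots,5.
\]
Now $\tau$ is strictly increasing in $w$, and $w$ and $p$ lie on the
same side of $1$. Hence, on $M_5$,
\begin{equation}\label{eq:shell}
 w,p\asymp1,\qquad G,\sigma\asymp d^{1/2},\qquad\varphi''\le C,
\end{equation}
and $Dn=\Pi H/G$ has operator norm $\cO(d^{-1/2})$. In particular
$\md\tau/\md w\le C$ there. So for $\tau$ to pass between two distinct
fixed values in $[1/(5K),5K]$, both $W$ and $U$ must change by at least
$cd$, and $x$ by at least $cd^{1/2}$. We use this without comment to
keep points within a shell. Condition~\ref{c3} also gives
\begin{equation}\label{eq:pinv}
 |\md(1/p)/\md w|\le\gamma(1+1/\tau)\le C
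 \quad\text{whenever }\tau\ge1/(5K).
\end{equation}
If $Z\sim\Normal(0,I)$ then Condition~\ref{c2} gives
\begin{equation}\label{eq:third}
 \E|D^3W[Z,Z,\cdot]|^2\le Cd\log d,\qquad\text{so}\qquad
 \nabla\tr H=\E\,D^3W[Z,Z,\cdot]=\Ot(d^{1/2}).
\end{equation}
Finally, fix a smooth function $\chi$ of $W$ with values in $[0,1]$,
equal to $1$ on $M_2$, supported in $M_3$, and with
$|\nabla\chi|\le Cd^{-1/2}$.

\subsection{A strongly log-concave reference measure}\label{app:ref}

Multiply $\varphi''$ by a continuous cut-off with values in $[0,1]$
which is $1$ for the values of $w$ taken on $M_4$ and $0$ for those not
taken on $M_5$. Integrate twice to obtain a profile $\varphi_*$ which
agrees with $\varphi$ on the former range. Then $\varphi_*\le\varphi$
and $c\le\varphi_*'\le C$, and $U_*=d\varphi_*(W/d)$ satisfies
$c_*I\preceq\nabla^2U_*\preceq CI$ for a constant $c_*>0$. The measure
$\nu$ with density $e^{-U_*}/\int e^{-U}$ equals $\pi$ on $M_4$ and has
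total mass at least $1$. Let $\bar\nu$ be its normalisation and let
$\cL=\sum_i\partial_i^2-\nabla U_*^\top\nabla$. We use the following
standard consequences of strong log-concavity (Bakry et al., 2014).
\begin{enumerate}
\item[(F1)] $\|e^{t\cL}f\|_{L^2(\bar\nu)}\le\|f\|_{L^r(\bar\nu)}$ for
 $r=1+e^{-2c_*t}$.
\item[(F2)] $\sup|\nabla e^{t\cL}f|\le\sup|\nabla f|$, and
 $\|\nabla^2u\|\le\|\cL u\|$ in $L^2(\nu)$.
\item[(F3)] If $f\ge0$ is Lipschitz and $\bar\nu(f>0)\le3/4$, then
 $\int|\nabla f|\,\md\nu\ge c\int f\,\md\nu$.
\item[(F4)] If $v$ has a density proportional to $e^{-|v|^2/2}$ times a
 log-concave function on a convex set, and $e$ is $\Lambda$-Lipschitz on
 that set, then $\E\exp\{\theta(e-\E e)\}\le\exp(\theta^2\Lambda^2/2)$
 for all real $\theta$.
\end{enumerate}

\section{Proofs of results for Hop}\label{app:hop}

\subsection{The acceptance ratio}

Let $h=\lambda^{1/2}/\sigma(x)$ and $\rho=\lambda/\sigma(x)$ be the two
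scales of the proposal. They satisfy
\begin{equation}\label{eq:scales}
 h\le\rho\le\eps,\qquad\rho^2\le h^2d^{1/2}\le\rho,\qquad
 p\rho G\le\lambda.
\end{equation}
The proposal is $y=x+u$, where $u=hZ+(\rho-h)\xi n$, $Z\sim\Normal(0,I)$
and $\xi=n^\top Z$. Quantities without a subscript are evaluated at $x$.
From \eqref{eq:hop},
\begin{equation}\label{eq:ratio}
\begin{split}
 \log r_{hop}={}&U-U_y
 +\left\{d\log\frac{\sigma_y}{\sigma}
 -\frac{|u|^2}{2\lambda}(\sigma_y^2-\sigma^2)\right\}\\
 &+\frac{1-1/\lambda}{2\lambda}
 \left\{\sigma_y^2(u^\top n_y)^2-\sigma^2(u^\top n)^2\right\}.
\end{split}
\end{equation}
Define $\zeta=(1-1/\lambda)\tr H/G^2-p$.

\begin{lemma}\label{lem:expand}
If $\tau(x)\ge1/(2K)$ then, with probability $1-o(1)$ under $q_x$,
\[
 \frac{W_y-W}{\rho G}=\xi+\frac{\tr H}{2\sigma G}+o(1)=\Ot(1)
 \qquad\text{and}\qquad
 \log r_{hop}=\zeta\,(W_y-W)+\Ot(\eps).
\]
\end{lemma}

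\begin{proof}
Here $G\ge cd^{1/2}$. With probability $1-o(1)$, each of $|\xi|$,
$|Z|_*$ and $|n^\top HZ|$ is at most $\log d$, and each of
$|Z|^2-d$, $Z^\top HZ-\tr H$ and $D^3W(x)[Z,Z,Z]$ is at most
$d^{1/2}\log d$ in absolute value. The last claim follows from
Chebyshev's inequality, the Gaussian Poincar\'e inequality and
\eqref{eq:third}. We work on this event.

We have $u=hZ+u'$, where $u'$ is parallel to $n$ and $|u'|=\Ot(\rho)$.
Expanding multilinearly, and using Condition~\ref{c2} and
\eqref{eq:scales}, gives
\begin{align*}
 D^3W[u,u,\cdot]&=\Ot(h^2d^{1/2}+\rho^2)=\Ot(\rho),\\
 D^4W[u,u,u,u]&=\Ot(h^4d+h^3d^{1/2}\rho+\rho^4)=\Ot(\rho^2)
\end{align*}
at every point, and, at $x$,
\begin{align*}
 D^3W[u,u,u]&=\Ot(h^3d^{1/2}+h^2d^{1/2}\rho+\rho^3)=\Ot(\rho^2),\\
 u^\top Hu&=h^2\{\tr H+\Ot(d^{1/2})\}.
\end{align*}
Set $a=u^\top g=\rho G\xi$ and $a'=u^\top g_y$. By Taylor expansion,
\begin{equation}\label{eq:aa}
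 a'-a=h^2\{\tr H+\Ot(d^{1/2})\},\qquad
 W_y-W=\tfrac12(a+a')+\Ot(\rho^2).
\end{equation}
As $h^2=\rho/\sigma$, this proves the first claim, and shows that $a$
and $a'$ are $\Ot(\rho G)$.

Next, $g_y=g+hHZ+\Ot(\rho)$, so
$G_y^2-G^2=\Ot(\rho G+h^2d)=\Ot(\rho G)$. By \eqref{eq:pinv}, the
relative change in $\varphi'$ between $w$ and $w_y$ is
$\cO(p|W_y-W|/d)=\Ot(\lambda/d)$. Therefore each of $G_y/G$, $p_y/p$ and
$\sigma_y/\sigma$ is $1+\Ot(\eps d^{-1/2})$, and
\[
 U_y-U=p(W_y-W)+\Ot(\eps^2).
\]
Put $t=\sigma_y^2/\sigma^2-1$. Since
$|u|^2/h^2=|Z|^2+(\lambda-1)\xi^2$, the first bracket in
\eqref{eq:ratio} is
\[
 \tfrac d2\log(1+t)-\tfrac t2\{d+\Ot(d^{1/2})\}=\Ot(\eps).
\]
Since $(a')^2/(hG)^2=\Ot(\lambda)$, the last term in \eqref{eq:ratio} is
\[
 (1-1/\lambda)\frac{(a'-a)(a'+a)}{2h^2G^2}+\Ot(\eps^2)
 =(1-1/\lambda)\frac{\tr H}{G^2}(W_y-W)+\Ot(\eps),
\]
by \eqref{eq:aa}. Adding the three terms completes the proof.
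\end{proof}

\subsection{Hop leaves the tails and the neighbourhood of the mode}

\begin{lemma}\label{lem:escape}
If $x\notin M_1$ then $q_x\{y:r_{hop}(x,y)\ge e^{c\lambda}\}\ge c$.
Consequently, for every set $A$,
\begin{equation}\label{eq:escape}
 \pi(A\setminus M_1)\le C\{Q_{hop}(A)+e^{-c\lambda}\pi(A)\}.
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $\tau>K$. Then $\sigma=pG$ and $pG^2\ge2\tau d$, so
$\zeta\le-p/2$ and $\tr H/(2\sigma G)\le1$. If $\xi\le-3$ and the event
in Lemma~\ref{lem:expand} occurs, then $W_y-W\le-\rho G$ and
$\log r_{hop}\ge\lambda/2-1$.

Now suppose that $\tau<1/K$. Wherever $\tau\le2/K$ we have $w,p\le1$ and
$p^2G^2\le2\gamma\tau d\le d$, so that $\sigma=d^{1/2}$. With
probability at least $c$,
\[
 0\le\xi\le(16\gamma)^{-1/2}\qquad\text{and}\qquad
 \lambda/2\le|u|^2\le3\lambda.
\]
Then $W_y\le W+C\lambda$, so $\tau_y\le2/K$ and $\sigma_y=\sigma$. By
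strong convexity, $a'=u^\top g_y\ge u^\top g+|u|^2\ge\lambda/2$. As
$G_y^2\le2\gamma w_yd\le2\gamma d$,
\[
 (u^\top n_y)^2=\frac{(a')^2}{G_y^2}\ge\frac{\lambda^2}{8\gamma d}
 \ge2(u^\top n)^2.
\]
The last term in \eqref{eq:ratio} is thus at least
$d(a')^2/(8\lambda G_y^2)\ge a'/(32\gamma w_y)$. Since $U$ is convex,
$U_y-U\le p_ya'=\tau_ya'/w_y\le a'/(64\gamma w_y)$. Hence
$\log r_{hop}\ge\lambda/(128\gamma)$.

For \eqref{eq:escape}, integrate $\pi(x)q_x(y)$ over pairs with
$x\in A\setminus M_1$ and $r_{hop}\ge e^{c\lambda}$. The result is at
least $c\pi(A\setminus M_1)$. Pairs with $y\notin A$ contribute at most
$Q_{hop}(A)$. Pairs with $y\in A$ contribute at most
$e^{-c\lambda}\pi(A)$, because
$\pi(x)q_x(y)\le e^{-c\lambda}\pi(y)q_y(x)$.
\end{proof}

\subsection{Sets which Hop rarely leaves are smooth}

\begin{lemma}\label{lem:overlap}
There is a constant $c_1>0$ such that, if $x\in M_1$ and
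$\TV(q_x,q_{x'})\le c_1$, then $x'\in M_2$ and the sub-probability
densities of accepted Hop moves from $x$ and from $x'$ have a minimum
whose integral is at least $2c_1$.
\end{lemma}

\begin{proof}
Every proposal has standard deviation at most $\eps$ in every direction.
Considering the half-space that bisects the segment from $x$ to $x'$, we
see that $\TV(q_x,q_{x'})\le1/2$ implies $|x-x'|\le2\eps$. So
$x'\in M_2$ and $|W(x)-W(x')|\le C\lambda$. By \eqref{eq:shell} and
\eqref{eq:third}, $\nabla\zeta=\Ot(d^{-1/2})$ on $M_5$, so
$\zeta(x')-\zeta(x)=\Ot(\eps d^{-1/2})$.

Let $E$ be the set of $y$ with $W(y)\ge W(x)\vee W(x')$ if
$\zeta(x)\ge0$, and the set with $W(y)\le W(x)\wedge W(x')$ otherwise.
On $M_2$ we have $\rho G\asymp\lambda$, so Lemma~\ref{lem:expand} gives
$q_x(E)\ge c_2$, for a constant $c_2$ which does not depend on $c_1$.
If $y\in E$ lies in the events of that lemma for both $x$ and $x'$, then
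both log-ratios are at least $-\Ot(\eps)$. The required integral is
therefore at least $c_2-c_1-o(1)$. Take $c_1=c_2/4$.
\end{proof}

\begin{lemma}\label{lem:smooth}
For any set $A$, let $\eta=Q_{hop}(A)+e^{-c\lambda}\pi(A)$. There are a
set $D$ with $\pi(D)\le C\eta$ and a Lipschitz function
$f:\mathbb{R}^d\to[0,1]$, supported in $M_2$, such that $f=1_A$ outside
$D$ and, almost everywhere,
\[
 |\nabla f|\le C(d/\lambda)^{1/2}1_D,\qquad
 |n^\top\nabla f|\le C\eps^{-1}1_D.
\]
\end{lemma}

\begin{proof}
Let $A_0=\{x\in A\cap M_1:\Phop(x,A^c)<c_1\}$, and set
\[
 f(x)=\Big\{1-c_1^{-1}\inf_{x'\in A_0}\TV(q_x,q_{x'})\Big\}_+,\qquad
 D=(A\cup\{f>0\})\setminus A_0.
\]
Outside $D$ we have $f=1_A$. If $f(x)>0$ then Lemma~\ref{lem:overlap}
gives $x\in M_2$ and $\Phop(x,A)\ge c_1$. So each point of $D$ either
lies in $A\setminus M_1$, or crosses between $A$ and $A^c$ with
probability at least $c_1$. Reversibility and \eqref{eq:escape} give
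$\pi(D)\le C\eta$.

Let $x\in M_3$ move with velocity $u$, and let
$\Sigma=h^2\Pi+\rho^2nn^\top$ be the variance of $q_x$. The speed of
$q_x$ in total variation is at most the square root of the Fisher
information, and so at most
\[
 |\Sigma^{-1/2}u|+|\Sigma^{-1/2}\dot\Sigma\Sigma^{-1/2}|_F
 \le\frac{|\Pi u|}{h}+\frac{|n^\top u|}{\rho}
 +2d^{1/2}\frac{|\dot\sigma|}{\sigma}+2\frac\rho h|\dot n|.
\]
Both $\log\sigma$ and $n$ have local Lipschitz constant $\cO(d^{-1/2})$,
so the last two terms are $\cO(|u|)$. Since $h^2\asymp\lambda/d$ and
$\rho\asymp\eps$, this gives both bounds on the gradient. The gradient
vanishes almost everywhere on $\{f=0\}\cup\{f=1\}$, which contains
$D^c$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hop}}

Let $\pi(A)\le1/2$ and apply Lemma~\ref{lem:smooth}. If
$\pi(D)>\pi(A)/2$ then $\eta\ge c\pi(A)$. Otherwise
$\bar\nu(f>0)\le3/4$ and $\int f\,\md\pi\ge\pi(A)/2$, so (F3) gives
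$\pi(A)\le C(d/\lambda)^{1/2}\eta$. In both cases
$Q_{hop}(A)\ge c(\lambda/d)^{1/2}\pi(A)$, and Cheeger's inequality gives
the lower bound. The statement about $\PP$ follows because $(I+\Phop)/2$
is non-negative definite and $\Phug$ is a contraction.

For the upper bound, the Dirichlet forms of the $d$ coordinates sum to
at most $\E|u|^2/2\le\lambda$. Taking $A=\mathbb{R}^d$ in
\eqref{eq:escape} shows that $\int\chi\,\md\pi\ge1/2$. If $\bar x$ is
the mean of $\pi$, integration by parts gives
\[
 \frac d2\le\int(x-\bar x)^\top(\chi\nabla U-\nabla\chi)\,\md\pi
 \le Cd^{1/2}\|x-\bar x\|.
\]
So the variances of the coordinates sum to at least $cd$.\qed

\section{Proofs of results for Hug}

\subsection{Regular velocities}

Set $R=\delta d^{1/2}$, so that
\[
 \delta R=\delta^2d^{1/2}=\eps^2,\qquad R^2=\eps^2d^{1/2},\qquad
 \delta\le\eps^2.
\]
Define the symmetric convex set
\[
 V=\{v_1+v_2:\ |v_1|_*\le\log d,\ |v_1|\le2d^{1/2},\ |v_2|\le R\}.
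\]
It is the $R$-neighbourhood of a set of Gaussian measure at least $1/2$,
so its complement has Gaussian measure at most $e^{-R^2/2}$. By
Condition~\ref{c2}, at every point,
\begin{equation}\label{eq:V}
 |D^3W[v,v,\cdot]|\le C(d^{1/2}\log d+R^2)=\Ot(d^{1/2})
 \qquad\text{for }v\in CV.
\end{equation}
Call $z=(x,v)$ \emph{regular} if $x\in M_4$, $v\in V$,
$|n(x)^\top v|\le R$ and $|n(x)^\top H(x)v|\le R$. Then
\begin{equation}\label{eq:irregular}
 \pitil(x\in M_4,\ z\text{ is not regular})\le Ce^{-cR^2}.
\end{equation}

\subsection{A single bounce}

We join the two ends of a bounce by letting the step size $s$ in
\eqref{eq:bounce} run from $0$ to $\delta$. The advantage of this curve
is that every $\Psi_s$ preserves volume. A dot denotes
$\md/\md s$, with $(x,v)$ held fixed. In the rest of this appendix $g$,
$G$, $n$, $\Pi$ and $H$ are evaluated at the bounce point $y$ unless
another argument is shown.

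\begin{lemma}\label{lem:bounce}
Let $z$ be regular and $0\le s\le\delta$. Then
\begin{equation}\label{eq:aty}
 n^\top v=\cO(R),\qquad n^\top Hv=\Ot(R),\qquad v_s\in CV.
\end{equation}
Moreover $\dot x_s=\Pi(x_s)v_s+\Ot(\eps^2)$, and every vector
$b\perp n(x_s)$ satisfies
\[
 b^\top\dot v_s=\Ot(\eps^2)\left\{|b|+|b^\top H(x_s)v_s|\right\}.
\]
\end{lemma}

\begin{proof}
The points $x$, $y$ and $x_s$ are within $CR$ of each other. So they lie
in $M_5$, their normals differ by $\cO(\delta)$, and their values of $G$
have ratios $1+\cO(\delta)$. By \eqref{eq:V}, $Hv=H(x)v+\Ot(R)$. These
facts give \eqref{eq:aty}. Applying \eqref{eq:V} to $v_s$ now gives
\begin{equation}\label{eq:gxs}
 g(x_s)=g+\tfrac s2Hv_s+\Ot(\eps^2),\qquad Hv_s=H(x_s)v_s+\Ot(R).
\end{equation}
Put $a=n^\top v$, $J=\Pi H/G$, $\varkappa=v^\top Jv$ and
$\theta=s\varkappa/2-a$. Then $Jv=\cO(1)$, $\varkappa=\cO(d^{1/2})$ and
$\theta=\cO(R)$. Since $\dot n=Jv/2$, differentiating \eqref{eq:bounce}
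yields
\[
 \dot v_s=-\varkappa n-aJv,\qquad
 \dot x_s=v_s-\theta n-\tfrac s2aJv=v_s-\theta n(x_s)+\cO(\eps^2).
\]
By \eqref{eq:aty},
$\varkappa G=(v_s+an)^\top H(v_s+2an)=v_s^\top Hv_s+\Ot(R^2)$. Hence
\eqref{eq:gxs} gives
\[
 v_s^\top g(x_s)=-aG+\tfrac s2v_s^\top Hv_s+\Ot(\eps^2d^{1/2})
 =G\theta+\Ot(\eps^2d^{1/2}).
\]
So $v_s^\top n(x_s)=\theta+\Ot(\eps^2)$, which proves the claim about
$\dot x_s$.

If $b\perp n(x_s)$ then \eqref{eq:gxs} gives
$b^\top g=-\frac s2b^\top H(x_s)v_s+\Ot(\eps^2)|b|$. As
$\varkappa/G=\cO(1)$, this bounds $\varkappa b^\top n$. Finally,
$\Pi Hv=H(x_s)v_s+\Ot(R)$ and $a/G=\cO(\delta)$, which bounds
$ab^\top Jv$.
\end{proof}

\subsection{The change in log-density}

Let $e_s(z)=U(x_s)-U(x)$, so that $\pitil(\Psi_sz)=e^{-e_s(z)}\pitil(z)$.

\begin{lemma}\label{lem:energy}
There is a number $\Lambda=\Ot(\eps^2\delta)$ such that, for all
$s\in[0,\delta]$ and $t>0$,
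\[
 \pitil\{z\text{ is regular},\ |e_s(z)|>\Lambda(t+1)\}\le2e^{-t^2/2}.
\]
\end{lemma}

\begin{proof}
Condition on the bounce point $y$, which we may take to be within $CR$
of $M_4$. The conditional density of $v$ is proportional to
$\exp\{-U(y-sv/2)-|v|^2/2\}$. Let $O=2nn^\top-I$, an orthogonal
involution with $Og=g$. Then $x=y-sv/2$ and $x_s=y-sOv/2$. By
\eqref{eq:aty}, the velocity of a regular point lies in
\[
 V_y=\{v:\ v,Ov\in C_1V,\ |n^\top v|+|n^\top H\Pi v|\le R_1\}
\]
for a suitable constant $C_1$ and a suitable $R_1=\Ot(R)$. This set is
convex, contains $0$ and is invariant under $O$.

Put $F(v)=W(y-sv/2)$. On $V_y$, \eqref{eq:V} gives
$\nabla F=-\frac s2g+\frac{s^2}4Hv+\Ot(\eps^2\delta)$. Since
$OHO-H=-2(nn^\top H\Pi+\Pi Hnn^\top)$,
\[
 \nabla(F\circ O-F)=\tfrac{s^2}4(OHO-H)v+\Ot(\eps^2\delta)
 =\Ot(\eps^2\delta).
\]
As $F\circ O-F$ vanishes at $0$, it is $\Ot(\eps^2\delta d^{1/2})$ on
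$V_y$. Now
\[
 \nabla_ve_s=p(x_s)\nabla(F\circ O-F)+\{p(x_s)-p(x)\}\nabla F.
\]
By \eqref{eq:shell}, $p(x_s)\le C$, $|p(x_s)-p(x)|\le C|F\circ O-F|/d$
and $|\nabla F|\le CR$. So $e_s$ is $\Lambda$-Lipschitz on $V_y$, with
$\Lambda=\Ot(\eps^2\delta)\le1$.

Condition further on $v\in V_y$. The substitution $v\mapsto Ov$ shows
that $\E e^{-e_s}=1$. Jensen's inequality and (F4) then give
$0\le\E e_s\le\Lambda^2/2$, and (F4) gives the tail bound.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proposition}\label{prop:cond}
If $0<\pi(A)\le1/2$ then $Q_{hug}(A)+Q_{hop}(A)\ge\eps^4\pi(A)$.
\end{proposition}

We first deduce the theorem. By Cheeger's inequality,
$\mathsf{M}=(\Phug+\Phop)/2$ has a spectral gap of at least $\eps^8/8$.
Let $\pi(f_0)=0$, $f_1=(I+\Phop)f_0/2$ and
$f_2=(I+\Phug)f_1/2=\PP f_0$. Both lazy kernels have spectrum in
$[0,1]$, where $1-t^2\ge1-t\ge t^2(1-t)$. Therefore
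\[
 \|f_0\|^2-\|f_1\|^2\ge\tfrac12\langle f_1,(I-\Phop)f_1\rangle,\qquad
 \|f_1\|^2-\|f_2\|^2\ge\tfrac12\langle f_1,(I-\Phug)f_1\rangle.
\]
Adding gives
$\|f_0\|^2-\|f_2\|^2\ge\langle f_1,(I-\mathsf{M})f_1\rangle
\ge\eps^8\|f_2\|^2/8$. The theorem follows, since
$(1+\eps^8/8)^{-1/2}\le1-\eps^8/20$.

To prove the proposition, suppose that it fails for a set $A$, and write
$m=\pi(A)=e^{-k}$, where $k\ge\log2$. The function $f$ of
Lemma~\ref{lem:smooth} satisfies, in $L^2(\pi)$,
\begin{equation}\label{eq:f}
 \pi(f\ne1_A)\le C\eps^4m,\qquad
 \|\nabla f\|^2\le C\eps R^2m,\qquad
 \|n^\top\nabla f\|^2\le C\eps^2m.
\end{equation}

\subsection{A tangent vector field}

\begin{lemma}\label{lem:field}
We have $k\le C\eps R^2$. There is a $C^1$ vector field $b$, supported
in $M_3$, with $n^\top b=0$ and $|b|\le d$, such that, in $L^2(\pi)$,
\[
 \|b\|^2\le Cm/k,\quad\|Db\|^2\le Cm,\quad\|\dv b\|^2=\Ot(m),\quad
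 \int f\dv b\,\md\pi\le-cm.
\]
\end{lemma}

\begin{proof}
We work in $L^2(\nu)$, recalling that $\nu=\pi$ on $M_4$. Let
$u=(k-\cL)^{-1}f$, which is $C^2$ by elliptic regularity. The spectral
theorem and (F2) give
\begin{equation}\label{eq:u}
 \|\nabla u\|^2\le\|f\|^2/k,\qquad
 \|\nabla^2u\|\le\|\cL u\|\le\|f\|,\qquad
 |\nabla u|\le\sup|\nabla f|/k\le d.
\end{equation}
By \eqref{eq:f}, $\|f\|^2\asymp m$ and $\bar\nu(f>0)\le e^{-k/2}$. Apply
(F1) with $t=1/(2k)$, and then H\"older's inequality. As
$2/r-1=\tanh\{c_*/(2k)\}\ge c/k$,
\[
 \langle f,e^{\cL/k}f\rangle\le\bar\nu(f>0)^{2/r-1}\|f\|^2
 \le(1-c)\|f\|^2.
\]
Since $t/(1+t)\ge(1-e^{-t})/2$ for $t\ge0$, it follows that
\begin{equation}\label{eq:fu}
 \int\nabla f^\top\nabla u\,\md\nu
 =\langle f,-\cL(k-\cL)^{-1}f\rangle\ge cm.
\end{equation}
The left-hand side is at most $\|\nabla f\|^2/k$, which gives the bound
on $k$.

Set $b=\chi\Pi\nabla u$. The bounds on $b$ and $Db$ follow from
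\eqref{eq:u}, because $Dn$ has bounded Frobenius norm on $M_3$. Write
$\dv_\pi X=\dv X-X^\top\nabla U$. As $b$ is tangent to the contours,
$\dv b=\dv_\pi b$. So, by \eqref{eq:f} and \eqref{eq:fu},
\[
 -\int f\dv b\,\md\pi
 =\int\left\{\nabla f^\top\nabla u
 -(n^\top\nabla f)(n^\top\nabla u)\right\}\md\pi\ge cm-C\eps m.
\]
It remains to bound the divergence. Put $u_n=n^\top\nabla u$ and
$Y=\chi u_n$. As $\nabla\chi$ is parallel to $n$,
\[
 \dv b=\chi\cL u-\chi n^\top\nabla u_n-Y\dv_\pi n.
\]
By \eqref{eq:u}, the first two terms have norm $\cO(m^{1/2})$, and so do
$Y$ and $\nabla Y$. On $M_3$ we have $\dv_\pi n=\omega+\cO(d^{-1/2})$,
where $\omega=\tr H/G-pG$, and $\nabla\omega=\Ot(1)$ by \eqref{eq:shell}
and \eqref{eq:third}. Integration by parts gives
$\int\omega Y^2\dv_\pi n\,\md\pi=-\int n^\top\nabla(\omega Y^2)\,\md\pi$,
and hence
\[
 \|\omega Y\|^2\le\Ot(1)\|Y\|^2+C\|\omega Y\|(\|Y\|+\|\nabla Y\|).
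\]
Thus $\|\omega Y\|^2=\Ot(m)$, as required.
\end{proof}

\subsection{The set $A$ is almost invariant under the bounces}

Apply Lemma~\ref{lem:energy} with $t^2=2k+40\log d$. Let $\cG$ be the
set of regular $z$ such that $|e_s(z)|\le\Lambda(t+1)$ at each of the
points $s=i\delta/d^2$, $i=1,\dots,d^2$. By \eqref{eq:irregular} and the
bound on $k$,
\begin{equation}\label{eq:bad}
 \pitil(x\in M_4,\ z\notin\cG)\le md^{-17}.
\end{equation}
We have $\delta k^{1/2}\le1$, and $|\dot e_s|\le Cd$ by
Lemma~\ref{lem:bounce}. So, on $\cG$,
\begin{equation}\label{eq:good}
 e_\delta=\Ot(\eps^2\delta k^{1/2}),\qquad
 \sup_{0\le s\le\delta}|e_s|=\Ot(\eps^2).
\end{equation}

For functions of $z$, norms and inner products now refer to
\emph{Lebesgue} measure on $\mathbb{R}^{2d}$, so composition with any
$\Psi_s$ is unitary. Let $\Sh$ denote composition with $\Psi_\delta$,
and set
\[
 F(z)=f(x)\pitil(z)^{1/2},\qquad
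 N=\lceil1/(\delta k^{1/2})\rceil\le\lceil2/\delta\rceil.
\]

\begin{lemma}\label{lem:inv}
$\displaystyle\frac1N\sum_{j=1}^N\|\Sh^jF-F\|=\Ot(\eps m^{1/2})$.
\end{lemma}

\begin{proof}
Write $z^j=(x^j,v^j)=\Psi_\delta^jz$. Let $\alpha_j(z)$ be the
acceptance probability, and $Q_j$ the value of $Q_{hug}(A)$, when $B=j$.
Put $F_A=1_A\pitil^{1/2}$. Since $(ab)^{1/2}\ge a\wedge b$,
\[
 \|\Sh^jF_A-F_A\|^2
 \le2m-2\int1_A(x)1_A(x^j)\alpha_j\,\md\pitil
 =2Q_j+2\int1_A(x)(1-\alpha_j)\,\md\pitil.
\]
The distribution of $B$ gives
$N^{-1}\sum_{j\le N}Q_j\le\sum_{j\le N}Q_j/j\le C(\log d)\eps^4m$.

Let $x\in M_1$ and $i\le N$. If $z^0,\dots,z^{i-1}\in\cG$ then
\eqref{eq:good} gives $U(x^i)-U(x)=\Ot(\eps^2)$, so $x^i\in M_2$ and
$\pitil(z)\le2\pitil(z^i)$. By \eqref{eq:bad} and preservation of
volume, the points $z$ with $x\in M_1$ whose path first leaves $\cG$ at
step $i$ have probability at most $2md^{-17}$. On paths which do not
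leave before step $N$, we have $1-\alpha_j=\Ot(\eps^2)$ for all
$j\le N$. Also $\pi(A\setminus M_1)\le C\eps^4m$ by \eqref{eq:escape}.
The last integral above is therefore $\Ot(\eps^2m)$. Finally,
$\|F-F_A\|^2\le C\eps^4m$ by \eqref{eq:f}.
\end{proof}

\subsection{The effect of one bounce on the test function}

Define
\[
 \psi(z)=v^\top b(x),\qquad\Xi=\psi\,\pitil^{1/2},\qquad
 \Gamma(z)=v^\top Db(x)\Pi(x)v\;\pitil(z)^{1/2}.
\]
Given $x$, the quadratic form in $\Gamma$ has variance at most
$2|Db|_F^2$ and mean $\dv b-n^\top(Db)n$. Differentiating $n^\top b=0$
shows that $n^\top(Db)n=-b^\top(Dn)n=\cO(d^{-1/2}|b|)$.
Lemma~\ref{lem:field} therefore gives
\begin{equation}\label{eq:Gamma}
 \|\Xi\|^2\le Cm/k,\qquad\|\Gamma\|^2=\Ot(m),\qquad
 \langle F,\Gamma\rangle\le-cm.
\end{equation}

\begin{lemma}\label{lem:test}
$\|\Sh\Xi-\Xi\|=\Ot(\delta m^{1/2})$ and
$\langle F,\Sh\Xi-\Xi\rangle
=\delta\langle F,\Gamma\rangle+\Ot(\eps\delta m)$.
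\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:rep}
 \Big\|\Sh\Xi-\Xi-1_\cG\int_0^\delta\Gamma\circ\Psi_s\,\md s\Big\|
 =\Ot(\eps^2\delta m^{1/2}).
\end{equation}
The map $\Psi_0$ reverses only the normal component of $v$, so
$\psi\circ\Psi_0=\psi$. Hence, on $\cG$,
\[
 \Sh\Xi-\Xi=(1-e^{e_\delta/2})\Sh\Xi
 +\int_0^\delta e^{e_s/2}(\pitil\circ\Psi_s)^{1/2}
 \left\{v_s^\top Db(x_s)\dot x_s+b(x_s)^\top\dot v_s\right\}\md s.
\]
By \eqref{eq:good} and \eqref{eq:Gamma}, the first term has norm
$\Ot(\eps^2\delta m^{1/2})$ on $\cG$. By Lemma~\ref{lem:bounce} and
\eqref{eq:good}, the integrand differs from $\Gamma\circ\Psi_s$ by at
most $\Ot(\eps^2)\,\Gamma'\circ\Psi_s$, where
\[
 \Gamma'=|\Gamma|+\left\{|(Db)^\top v|+|b|+|b^\top Hv|\right\}\pitil^{1/2}
\]
and $b$ and $H$ are evaluated at $x$. Integrating over the Gaussian
velocity gives $\|\Gamma'\|^2=\Ot(m)$. This proves \eqref{eq:rep} on
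$\cG$.

Off $\cG$, the squared norms of $\Xi$ and $\Sh\Xi$ are the integrals of
$\psi^2\pitil$ over the sets
\[
 E_0=\{z:x\in M_3,\ z\notin\cG\},\qquad
 E_1=\{z:x\in M_3,\ \Psi_\delta^{-1}z\notin\cG\}.
\]
If $z\in E_1$ and $(x,-v)\in\cG$, then by time reversal
$\Psi_\delta^{-1}z$ has its position in $M_4$, and
$\pitil(z)\le2\pitil(\Psi_\delta^{-1}z)$. So \eqref{eq:bad} gives
$\pitil(E_i)\le3md^{-17}$ for $i=0,1$. As $|\psi|\le d|v|$, splitting
according to whether $|v|^2\le9d$ bounds each integral by
$d^2\{9d\,\pitil(E_i)+e^{-d}\}\le Cmd^{-14}$. Here we used
$k\le d^{1/2}$. This completes the proof of \eqref{eq:rep}, and the
first claim follows.

Next fix $s\le\delta$. Because each $\Psi_t$ preserves null sets, the
chain rule applies to $t\mapsto f(x_t)$ for almost every $z\in\cG$.
Lemma~\ref{lem:bounce} and \eqref{eq:good} then give
\[
 |f(x_s)-f(x)|\,\pitil(z)^{1/2}\le2\int_0^\delta
 \left\{(|\nabla f^\top\Pi v|+|\nabla f|)\,\pitil^{1/2}\right\}
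 \circ\Psi_t(z)\,\md t.
\]
By \eqref{eq:f}, the right-hand side has norm at most
$C\delta Rm^{1/2}=C\eps^2m^{1/2}$. Using \eqref{eq:good} once more,
$\|1_\cG(F\circ\Psi_s-F)\|=\Ot(\eps^2m^{1/2})$. Together with
\eqref{eq:bad}, this gives
\[
 \|1_{\cG^c}F\circ\Psi_s\|^2=\|F\|^2-\|1_\cG F\circ\Psi_s\|^2
 =\Ot(\eps^2m).
\]
Thus $\|1_\cG F-F\circ\Psi_s\|=\Ot(\eps m^{1/2})$, and so
\[
 \langle1_\cG F,\Gamma\circ\Psi_s\rangle
 =\langle F\circ\Psi_s,\Gamma\circ\Psi_s\rangle+\Ot(\eps m)
 =\langle F,\Gamma\rangle+\Ot(\eps m).
\]
Integrating over $s$ and using \eqref{eq:rep} proves the second claim.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:cond}}

Let $\bar F=N^{-1}\sum_{j=1}^N\Sh^jF$. By Lemma~\ref{lem:inv},
$\|F-\bar F\|=\Ot(\eps m^{1/2})$. The same bound holds for
$\|\Sh^NF-F\|$, on averaging the inequality
$\|\Sh^NF-F\|\le\|\Sh^jF-F\|+\|\Sh^{N-j}F-F\|$ over $j$. Since $\Sh$ is
unitary and $\Sh^{-1}\bar F-\bar F=(F-\Sh^NF)/N$,
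\[
 |\langle F,\Sh\Xi-\Xi\rangle|
 \le\|F-\bar F\|\,\|\Sh\Xi-\Xi\|+\frac1N\|\Sh^NF-F\|\,\|\Xi\|
 =\Ot(\eps\delta m).
\]
Here we used Lemma~\ref{lem:test}, \eqref{eq:Gamma} and
$1/N\le\delta k^{1/2}$. The second part of Lemma~\ref{lem:test} now
gives $\langle F,\Gamma\rangle=\Ot(\eps m)$. This is $o(m)$ once $\beta$
exceeds an absolute constant, contradicting \eqref{eq:Gamma}.\qed

\section{Proof of Corollary~\ref{cor:ge}}\label{app:cor}

We first bound the density, with respect to $\pi$, of an accepted Hop
move from a point $x'$. It is at most $\sup_yq_y(x')/\pi(x')$, and
\[
 q_y(x')\le\sigma(y)^d\exp\{-\sigma(y)^2|y-x'|^2/(2\lambda^2)\}.
\]
If $|y-x'|\ge1/\sigma(x')$, maximising over $\sigma(y)$ bounds this by
$\{d\sigma(x')\}^d$. If $|y-x'|<1/\sigma(x')$ then
$\sigma(y)\le2\sigma(x')$, and the same bound holds. Indeed, this
follows from \eqref{eq:pinv} when $\tau(x')\ge1/K$, and otherwise both
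values equal $d^{1/2}$. Condition~\ref{c3} gives $\varphi(w)\ge w-1$,
and $\log\varphi'(w)\le\gamma\{\varphi(w)+\log w\}$ for $w\ge1$. Hence
$\int e^{-U}\le e^{Cd}$ and $d\log\sigma\le C(U+d\log d)$. The density
is therefore at most $\exp[C\{U(x')+d\log d\}]$.

Start the chain at $x$.Let $T$ be the first iteration in which a Hop move is accepted, and let
$X'$ be the point from which that move is made. By
Lemmas~\ref{lem:escape} and~\ref{lem:overlap}, Hop accepts with
probability at least $c$ from every point, so
$\mathbb{P}(T>j)\le e^{-cj}$. Before this move only Hug changes the
state. The Hug acceptance rule gives $\Phug e^U\le2e^U$, so
$\E[e^{U(X')}1_{T=i}]\le2^ie^{U(x)}$. By Markov's inequality,
\[
 \mathbb{P}\{T\le j,\ U(X')>U(x)+j\}\le2(2/e)^j.
\]
For $i\le j$, on the event $\{T=i,\ U(X')\le U(x)+j\}$ the state after
iteration $i$ has a sub-probability density with respect to $\pi$ of at
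most $\exp[C\{U(x)+j+d\log d\}]$. Theorem~\ref{thm:main} holds equally
for the adjoint of $\PP$. Applying it to each of these densities gives,
for $j\le t$,
\[
 \TV\{\PP^t(x,\cdot),\pi\}\le3e^{-cj}
 +j\,e^{C\{U(x)+j+d\log d\}}(1-\eps^8/20)^{t-j}.
\]
Choosing $j=\lfloor c'\eps^8t\rfloor$, with $c'$ a small enough
constant, completes the proof.\qed

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Andrieu, C., Lee, A., Power, S. and Wang, A.~Q. (2024). Explicit
convergence bounds for Metropolis Markov chains: isoperimetry, spectral
gaps and profiles. \emph{Ann. Appl. Probab.}, 34.

Andrieu, C. and Sanz-Serna, J.~M. (2025). On the unconventional Hug
integrator. arXiv:2502.10199.

Bakry, D., Gentil, I. and Ledoux, M. (2014). \emph{Analysis and Geometry
of Markov Diffusion Operators}. Springer.

Beskos, A., Pillai, N., Roberts, G., Sanz-Serna, J.~M. and Stuart, A.
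(2013). Optimal tuning of the hybrid Monte Carlo algorithm.
\emph{Bernoulli}, 19.

Bou-Rabee, N. and Sanz-Serna, J.~M. (2017). Randomized Hamiltonian Monte
Carlo. \emph{Ann. Appl. Probab.}, 27.

Cao, Y., Lu, J. and Wang, L. (2023). On explicit $L^2$-convergence rate
estimate for underdamped Langevin dynamics. \emph{Arch. Ration. Mech.
Anal.}, 247.

Chen, F., Chewi, S., Lu, J. and Zhang, M.~S. (2026). Accelerated
high-accuracy sampling from a warm start via the proximal bouncy
particle sampler. arXiv:2609.06905.

Chen, Y., Gatmiry, K. and Jiang, M. (2023). When does Metropolized
Hamiltonian Monte Carlo provably outperform Metropolis-adjusted Langevin
algorithm? arXiv:2304.04724.

Creutz, M. (1988). Global Monte Carlo algorithms for many-fermion
systems. \emph{Phys. Rev. D}, 38.

Eberle, A. and L\"orler, F. (2024). Non-reversible lifts of reversible
diffusion processes and relaxation times. \emph{Probab. Theory Related
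Fields}.

Guo, W., Yuan, B., He, Y., Liang, J., Tao, M. and Chen, Y. (2026).
Subpolynomial-query proximal sampling beyond log-concavity.
arXiv:2611.03442.

Lawler, G.~F. and Sokal, A.~D. (1988). Bounds on the $L^2$ spectrum for
Markov chains and Markov processes: a generalization of Cheeger's
inequality. \emph{Trans. Amer. Math. Soc.}, 309.

Lee, Y.~T., Shen, R. and Tian, K. (2021a). Lower bounds on Metropolized
sampling methods for well-conditioned distributions. arXiv:2106.05480.

Lee, Y.~T., Shen, R. and Tian, K. (2021b). Structured logconcave
sampling with a restricted Gaussian oracle. \emph{Conference on Learning
Theory}.

Livingstone, S., Betancourt, M., Byrne, S. and Girolami, M. (2019). On
the geometric ergodicity of Hamiltonian Monte Carlo. \emph{Bernoulli},
25.

Livingstone, S. and Zanella, G. (2022). The Barker proposal: combining
robustness and efficiency in gradient-based MCMC. \emph{J. R. Stat. Soc.
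B}, 84.

Lov\'asz, L. and Kannan, R. (1999). Faster mixing via average
conductance. \emph{ACM Symposium on Theory of Computing}.

Ludkin, M. and Sherlock, C. (2023). Hug and Hop: a discrete-time,
nonreversible Markov chain Monte Carlo algorithm. \emph{Biometrika},
110. arXiv:1907.13570.

Mangoubi, O. and Vishnoi, N.~K. (2018). Dimensionally tight bounds for
second-order Hamiltonian Monte Carlo. \emph{Advances in Neural
Information Processing Systems}, 31.

Oberd\"orster, S. (2026). High-probability uniform mixing via Dobrushin
contraction and accelerated Hamiltonian Monte Carlo. arXiv:2611.21305.

OpenAI (2026). Subpolynomial query complexity for well-conditioned
log-concave sampling. Preprint, github.com/openai/math.

Roberts, G.~O. and Tweedie, R.~L. (1996). Exponential convergence of
Langevin distributions and their discrete approximations.
\emph{Bernoulli}, 2.

Wu, K., Schmidler, S. and Chen, Y. (2022). Minimax mixing time of the
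Metropolis-adjusted Langevin algorithm for log-concave sampling.
\emph{J. Mach. Learn. Res.}, 23.

Zhang, M.~S., Altschuler, J.~M. and Chewi, S. (2026). Algorithmic warm
starts for Hamiltonian Monte Carlo. Preprint.

\endgroup
\end{document}
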